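\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand\dd{\mathrm{d}}
\newcommand\la{\lambda}
\newcommand\La{\Lambda}
\newcommand\eps{\varepsilon}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\tin{t^{\mathrm{in}}}
\newcommand\tout{t^{\mathrm{out}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arccot}{arccot}

\title{Starvation and spectral shift in a priority queue with exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prioritising exclusion process with priorities drawn from an arbitrary distribution of bounded support. Arrivals are Poisson, service is exponential with rate $\mu$, and a customer overtakes a lower priority customer directly ahead at a rate equal to the difference of their priorities. When the arrival rate exceeds $\mu$, we find the almost sure limits of the throughput at every priority and of the density profile. Both are given by Krein's spectral shift function of the arrival measure. The departures correspond to the part of this function that lies above a critical priority and has area $\mu$, and below any lower level only finitely many customers are ever served. With finitely many classes, the starvation thresholds are those of a strict priority queue whose arrival rates are the eigenvalue shifts of a rank one perturbation. The proof turns a domain wall ansatz with arbitrarily many walls into an upper bound on the true distribution. For finitely many classes the method also gives the mean waiting times of the stable queue in heavy traffic.
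\end{abstract}

\section{Introduction}

In this work we determine who is served, and when, in an overloaded queue whose customers push past one another at random. Each customer carries a real number, its priority, and overtakes the customer directly ahead at a rate equal to the amount by which its priority is larger. With two priority values this is the prioritising exclusion process (PEP) of de Gier and Finn \cite{dGF}. They proposed it as a stochastic counterpart of Kleinrock's accumulating priority queue (APQ) \cite{Kleinrock,STZ}, in which one customer gains on another at a speed given by the difference of their accumulation rates. We allow any distribution of priorities with bounded support, whether discrete, continuous or singular.

For two classes, de Gier and Finn solved the stationary equations near each end of an overloaded queue. They found a transition beyond which a jam of high priority customers grows without bound and the low priority class is shut out. Overload is easy to describe under strict priorities \cite{Cobham}, where the server simply takes the top of the priority distribution, and for the APQ it has been studied through a fluid model \cite{OSZ}. We know of no corresponding result for stochastic overtaking at these rates with more than two classes.

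Away from its ends, our queue is Karimipour's multi-species exclusion process \cite{Karimipour}, for which product measures are stationary. Each class gives a conservation law, and the classes cannot be merged to leave an ordinary exclusion process. For two species of particles and holes, the hydrodynamic equations are analysed in \cite{CZ} and a limiting current distribution is derived in \cite{CdGHSU}. A continuous priority distribution gives infinitely many conservation laws. The lattice also has two moving boundaries, and its density profile can contain shocks.

The answer is nevertheless a single formula. The measure of arrival rates has a spectral shift function $\xi$, which takes values in $[0,1]$ and has area equal to the total arrival rate. We prove that the server keeps the top part of $\xi$ of area $\mu$, just as a strict priority server keeps the top part of the arrival measure itself. Cutting $\xi$ at other levels gives the whole density profile. For finitely many classes this produces a cascade of jamming transitions. For uniformly distributed priorities it produces a starvation edge with a continuously varying exponent.

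\subsection{The model}

Let $\la$ be a finite positive measure on $\mathbb R$ with compact support and total mass $|\la|>0$. Let $R$ be the diameter of its support. A configuration is a word $w=w_n\ldots w_1$ of priorities, with the service end on the right. The transitions are as follows.
\begin{itemize}
\item A customer of priority $v$ joins on the left at rate $\la(\dd v)$.
\item The customers at sites $i+1$ and $i$ change places at rate $(w_{i+1}-w_i)_+$.
\item The customer at site $1$ is served and removed at rate $\mu>0$.
\end{itemize}
The queue starts empty. The model of \cite{dGF} is the case in which $\la$ has two atoms, at $0$ and at the overtaking rate $p$. The length is that of an $M/M/1$ queue, so there is a \emph{bounded} phase $|\la|<\mu$ and an \emph{unbounded} phase $|\la|>\mu$.

We describe measures on words of length $n$ by their densities with respect to $\la^{\otimes n}$, and use the same symbol for a density and its measure. Arrivals and overtaking contribute to the master equation the terms
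\begin{align}
(Af)(w)&=f(w_{n-1}\ldots w_1)-|\la|f(w),\nonumber\\
(Tf)(w)&=\sum_{i=1}^{n-1}\bigl[(w_i-w_{i+1})_+f(s_iw)-(w_{i+1}-w_i)_+f(w)\bigr].\label{eq:T}
\end{align}
Here $s_i$ exchanges sites $i$ and $i+1$, and the first term of $Af$ is absent for the empty word $\emptyset$. If $f$ does not depend on the order of the letters, the sum telescopes:
\begin{equation}\label{eq:telescope}
(Tf)(w)=(w_1-w_n)f(w).
\end{equation}

\subsection{The spectral shift function}

Let $\Phi(z)=\int\la(\dd v)/(v-z)$. We use the classical exponential representation of such functions \cite{Krein,AD,Kerov}. The relation
\begin{equation}\label{eq:xi}
1-\Phi(z)=\exp\left(-\int\frac{\xi(u)\,\dd u}{u-z}\right),\qquad \operatorname{Im}z>0,
\end{equation}
is a bijection between finite positive measures $\la$ of compact support and measurable functions $\xi:\mathbb R\to[0,1]$ of compact support, up to null sets. Moreover $\int\xi=|\la|$, and $\xi(u)=-\pi^{-1}\arg(1-\Phi(u+\mathrm i0))$ almost everywhere. The function $\xi$ is the \emph{spectral shift function} of $\la$.

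For $v>\theta$ define
\begin{equation}\label{eq:defs}
\La(\theta)=\int_\theta^\infty\xi(u)\,\dd u,\qquad
\Pi_\theta(v)=\exp\left(-\int_{-\infty}^{\theta}\frac{\xi(u)\,\dd u}{v-u}\right),\qquad
\psi_\theta(v)=\frac{\Pi_\theta(v)}{v-\theta}.
\end{equation}
Let $\la_\theta$ be the measure $\Pi_\theta(v)\la(\dd v)$ on $(\theta,\infty)$. We also set $\La(-\infty)=|\la|$, $\Pi_{-\infty}=1$ and $\la_{-\infty}=\la$.

\begin{lemma}\label{lem:shift}
The spectral shift function of $\la_\theta$ is $\xi\mathbf 1_{(\theta,\infty)}$. In particular $\la_\theta$ has mass $\La(\theta)$, and
\begin{equation}\label{eq:mass}
\int_{(\theta,\infty)}\psi_\theta\,\dd\la=1-\exp\left(-\int_\theta^\infty\frac{\xi(u)\,\dd u}{u-\theta}\right)\le1 .
\end{equation}
The function $\psi_\theta(v)$ is nondecreasing in $\theta$, and for $-\infty\le r<m<v$,
\begin{equation}\label{eq:key}
\Pi_r(v)\le\bigl(v-m+\La(r)-\La(m)\bigr)\,\psi_m(v).
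\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\la$, with transform $\tilde\Phi$, correspond to $\xi\mathbf 1_{(\theta,\infty)}$. By \eqref{eq:xi}, $\tilde\Phi$ is analytic, real and less than $1$ on $(-\infty,\theta)$. So $\tilde\la$ is carried by $(\theta,\infty)$. Also $1-\tilde\Phi=(1-\Phi)\Pi_\theta$, where $\Pi_\theta$ is analytic off $(-\infty,\theta]$ and real on $(\theta,\infty)$. Stieltjes inversion gives $\tilde\la=\la_\theta$, and letting $z\uparrow\theta$ gives \eqref{eq:mass}.

Put $d=\La(r)-\La(m)$. Since $0\le\xi\le1$ and $1/(v-u)$ increases with $u$,
\[
\log\frac{\Pi_r(v)}{\Pi_m(v)}=\int_r^m\frac{\xi(u)\,\dd u}{v-u}\le\int_{m-d}^m\frac{\dd u}{v-u}=\log\frac{v-m+d}{v-m}.
\]
This is \eqref{eq:key}. Monotonicity follows because $d\le m-r$.
\end{proof}

To allow for equal priorities, set $\psi_m(m)=\lim_{\theta\uparrow m}\psi_\theta(m)$. Monotone convergence gives
\begin{equation}\label{eq:mass2}
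\int_{[m,\infty)}\psi_m\,\dd\la\le1 .
\end{equation}
Thus $\psi_m(m)$ is finite when $m$ is an atom of $\la$, and \eqref{eq:key} then holds at $v=m$ as well. Words that repeat a priority which is not an atom form a null set, and we ignore them.

The measures $\la_\theta$ decrease as $\theta$ increases, so each is determined by its mass. We write $\la^{[x]}$ for the one of mass $x$. For every Borel set $B$,
\begin{equation}\label{eq:lip}
|\la^{[x]}(B)-\la^{[x']}(B)|\le|x-x'|.
\end{equation}

\subsection{Throughputs, density profiles and waiting times}

Let $D_t(B)$ be the number of customers with priority in $B$ who have been served by time $t$. Give each customer a \emph{place} by listing first those already served, in order of service, and then those in the queue, from the front. Let $N_t(x,B)$ be the number with priority in $B$ among the first $\lfloor xt\rfloor$ places at time $t$. The $n$th customer to arrive has priority $V_n$, arrival time $\tin_n$ and departure time $\tout_n\le\infty$.

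In the unbounded phase, define the \emph{critical priority} $v_*$ and the function $\Pi_*$ by
\[
v_*=\min\{\theta:\La(\theta)\le\mu\},\qquad
\Pi_*(v)=\begin{cases}\Pi_{v_*}(v),&v>v_*,\\0,&v\le v_*.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\la$ be any finite positive measure with compact support, and let $0<\mu<|\la|$.
\begin{enumerate}
\item[(i)] Almost surely, for each $\theta<v_*$ only finitely many customers of priority at most $\theta$ are ever served, and every customer of priority greater than $v_*$ is served.
\item[(ii)] For every Borel set $B$, almost surely,
\[
\lim_{t\to\infty}\frac{D_t(B)}{t}=\la^{[\mu]}(B)=\int_B\Pi_*\,\dd\la .
\]
\item[(iii)] For every Borel set $B$ and every $\mu\le x<|\la|$, almost surely, $N_t(x,B)/t\to\la^{[x]}(B)$.
\item[(iv)] As $n\to\infty$, $\ \tin_n/\tout_n-\Pi_*(V_n)\to0$ in probability.
\end{enumerate}
\end{theorem}

The critical priority may lie below the support of $\la$, in which case everyone is served. Section~\ref{sec:phases} works out the formulas for finitely many classes and for uniform priorities.

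In the bounded phase we obtain the following. As in \cite{dGF}, the waiting time runs from arrival to departure.

\begin{theorem}\label{thm:heavy}
Fix $K\ge2$ priorities $v_1<\dots<v_K$ with arrival rates $\la_i>0$. Let $z_1$ be the solution of $\sum_i\la_i/(v_i-z)=1$ below $v_1$. As $\rho=|\la|/\mu\uparrow1$, the stationary mean waiting time of class $i$ satisfies
\[
\overline W_i=\frac{1}{(1-\rho)(v_i-z_1)}+O\bigl((1-\rho)^{-1/2}\bigr).
\]
\end{theorem}

\subsection{Domain wall theory}

Domain wall theory \cite{KSKS} describes an exclusion process by regions of product measure separated by moving walls. In some models the description is exact \cite{BS,CHA}. The idea we take from \cite{dGF} is to put the wall at the first low priority customer. With many priorities there are many such walls, one for every customer whose priority is lower than that of everyone ahead. Overtaking creates new walls, so their number is random and unbounded.

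We do not solve the resulting equations. We show that a suitable domain wall ansatz satisfies them as inequalities, with an arbitrarily small error. It then bounds the true distribution from above, and events that are exponentially unlikely under the ansatz are unlikely for the queue. This is related in spirit to the relative entropy method \cite{Yau}, but the comparison is pointwise and needs no smoothness of the profile. It rests on a standard principle.

\begin{lemma}\label{lem:compare}
Consider a non-explosive Markov jump process. Weight each trajectory by a nonnegative factor for each jump and by $\exp(-\int Q\,\dd t)$, with $Q$ a bounded function of the state. Let $\mathcal K$ be the jump kernel multiplied by the jump factors, let $c$ be the total jump rate plus $Q$, and let $\Gamma$ be a $\sigma$-finite measure.
\begin{enumerate}
\item[(a)] If $\Gamma\mathcal K\le c\Gamma$ and the initial measure is at most $\Gamma$, then the weighted distribution is at most $\Gamma$ at all times.
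\item[(b)] Suppose that there are no weights and that the process regenerates at a positive recurrent state $o$. If $\Gamma(o)=1$ and $\Gamma\mathcal K\le c\Gamma$ away from $o$, then the stationary distribution satisfies $\pi\le\pi(o)\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The contribution $\Gamma^{(j)}_t$ of trajectories with at most $j$ jumps obeys
\[
\Gamma^{(j+1)}_t=e^{-ct}\Gamma_0+\int_0^te^{-c(t-u)}\,\Gamma^{(j)}_u\mathcal K\,\dd u ,
\]
where $\Gamma_0$ is the initial measure. By induction $\Gamma^{(j)}_t\le\Gamma$.

(b) Start from $\delta_o$ and iterate the map that keeps mass $1$ at $o$ and acts as $\Gamma'\mapsto c^{-1}\Gamma'\mathcal K$ elsewhere. The iterates stay below $\Gamma$. They increase to the normalised occupation measure of one cycle, which is $\pi/\pi(o)$.
\end{proof}

\section{The unbounded phase}

Throughout this section $|\la|>\mu$. We call a level $\theta$ \emph{starved} if almost surely only finitely many customers of priority at most $\theta$ are served. We first show that every level below $v_*$ is starved. We then compute the current that passes a starved level, and deduce the density profile.

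\subsection{Domain wall ansatz}

Fix a number $\sigma$ that is not an atom of $\la$, and a constant $M\ge1$. For a word $w$, let $m_0=\sigma$ and $m_i=\min(m_{i-1},w_i)$. Site $i$ is a \emph{wall} if $w_i<m_{i-1}$. If $w$ has $k$ walls, our ansatz is
\begin{equation}\label{eq:U}
U(w)=k!\,M^k\prod_{i\text{ not a wall}}\psi_{m_i}(w_i),\qquad U(\emptyset)=1 .
\end{equation}
Thus the domain behind a wall of priority $r$ has weights $\psi_r$, and the domain ahead of all the walls has weights $\psi_\sigma$. The function $U$ is positive and finite almost everywhere.

\begin{lemma}\label{lem:super}
For almost every nonempty word $w$,
\[
(A+T)U(w)\le\Bigl(w_1-m_1-\La(m_1)+\frac1M\Bigr)U(w).
\]
\end{lemma}

\begin{proof}
Put $\Theta_i=w_i-m_i-\La(m_i)$. Let $\chi_i=1/(kM)$ if $i$ is a wall and $\chi_i=0$ otherwise. We claim that the $i$th term of \eqref{eq:T}, divided by $U(w)$, is at most $\Theta_i-\Theta_{i+1}+\chi_i$.

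Suppose first that $i+1$ is not a wall, so that $m_{i+1}=m_i$. If $w_i\le w_{i+1}$ there is only the loss term. If $w_i>w_{i+1}$, then neither site is a wall in $w$ or in $s_iw$, and $U(s_iw)=U(w)$. In both cases the contribution is $w_i-w_{i+1}=\Theta_i-\Theta_{i+1}$.

Suppose next that $i+1$ is a wall, of priority $r<m_i\le w_i$. There is only the gain term, and
\[
\Theta_i-\Theta_{i+1}=w_i-m_i+\La(r)-\La(m_i)\ge0 .
\]
In $s_iw$ the letter $r$ is still a wall, while the letter $w_i$ stands behind it and has weight $\psi_r(w_i)$. No other letter changes its status or weight. If $i$ is not a wall of $w$, the contribution is $\Pi_r(w_i)/\psi_{m_i}(w_i)$, and \eqref{eq:key} applies. If $i$ is a wall of $w$, then $s_iw$ has $k-1$ walls and the contribution is $\Pi_r(w_i)/(kM)\le\chi_i$. This proves the claim.

Finally, $AU/U\le\Theta_n+\chi_n$. If $n$ is not a wall, then $AU/U=1/\psi_{m_n}(w_n)-|\la|$, and we use \eqref{eq:key} with $r=-\infty$. If $n$ is a wall, then $AU/U=\chi_n-|\la|$ and $\Theta_n=-\La(m_n)\ge-|\la|$. The bounds add up to at most $\Theta_1+1/M$.
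\end{proof}

\subsection{The number of walls}

The factor $k!M^k$ pays for the creation of walls. It is harmless because walls are rare. Let $G_t$ be the set of words with at most $2|\la|t$ letters and at most $t/\sqrt{\log t}$ walls.

\begin{lemma}\label{lem:few}
Fix $\sigma$ and $M$, and let $t\to\infty$.
\begin{enumerate}
\item[(a)] The probability that some subword of the queue at time $t$ lies outside $G_t$ is exponentially small in $t$.
\item[(b)] $U(G_t)\le e^{o(t)}$.
\item[(c)] Suppose that $\alpha=\psi_\sigma\la$ is a probability measure on $(\sigma,\infty)$. Fix a Borel set $B$ and $\ell,\delta>0$. Consider the words in $G_t$ having a run of at least $\ell t$ consecutive sites, ahead of every wall, in which the frequency of $B$ differs from $\alpha(B)$ by more than $\delta$. Their $U$-measure is at most $e^{-2\delta^2\ell t+o(t)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the full master operator to $f(w)=|\la|^{-n}$. By \eqref{eq:telescope} the result is at most $(R+\mu)f$. By Lemma~\ref{lem:compare}, the law of the queue on words of length $n$ is at most $e^{(R+\mu)t}$ times the law of $n$ independent priorities. Walls form a strictly monotone subsequence. For independent priorities, such a subsequence of length $k$ occurs with probability at most $\binom nk/k!\le(e^2n/k^2)^k$. For $n\le2|\la|t$ and $k=\lceil t/\sqrt{\log t}\rceil$ this is at most $\exp(-(1-o(1))t\sqrt{\log t})$. Together with the Poisson tail for the number of arrivals, this proves (a).

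For (b), fix $n$ and the sites of the $k$ walls. Integrate first over the other letters, each of which gives a factor at most $1$ by \eqref{eq:mass2}. The wall priorities are strictly ordered, so their integral is at most $|\la|^k/k!$. Hence
\[
U(G_t)\le\sum_{n\le2|\la|t}\ \sum_{k\le t/\sqrt{\log t}}\binom nk(M|\la|)^k=e^{o(t)} .
\]
Under the assumption of (c), the letters ahead of every wall are independent with law $\alpha$ in this integral. Hoeffding's inequality and a sum over the $O(t^2)$ possible runs give (c).
\end{proof}

\subsection{The service frame}\label{sec:frame}

Fix a level $\theta$. Call a customer \emph{low} if its priority is at most $\theta$, and \emph{high} otherwise. The \emph{jam} consists of the waiting customers ahead of the first low customer, or of the whole queue if there is no low customer. Let $y$ be its length. From now on $w$ denotes the rest of the queue, so either $w=\emptyset$ or $w_1\le\theta$.

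The first low customer cannot overtake anyone in the jam. The order within the jam therefore has no effect on the pair $(w,y)$, which is a Markov process. Besides arrivals and exchanges within $w$, it has three kinds of transition.
\begin{itemize}
\item A high customer \emph{passes} into the jam, by overtaking $w_1$ or by arriving when $w=\emptyset$.
\item If $y\ge1$, a service reduces $y$ by one.
\item If $y=0$ and $w\neq\emptyset$, a service removes $w_1$. The run of high customers directly behind it becomes the new jam.
\end{itemize}

Let $\sigma<\theta$, neither being an atom of $\la$, and put
\[
\eps=\theta-\sigma,\qquad q_0=\int_{(\sigma,\theta]}\psi_\sigma\,\dd\la,\qquad q=\int_{(\theta,\infty)}\psi_\sigma\,\dd\la,\qquad J=\int_{(\theta,\infty)}(v-\theta)\psi_\sigma(v)\,\la(\dd v).
\]
By Lemma~\ref{lem:shift}, $q_0+q\le1$ and $\La(\sigma)=\int_{(\sigma,\infty)}(v-\sigma)\psi_\sigma\,\dd\la$. Therefore
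\begin{equation}\label{eq:J}
\La(\sigma)-\eps\le J\le\La(\sigma)-\eps q .
\end{equation}
For the jam length we use weights of the form found in \cite{dGF}. Given $\kappa>0$, let $h(-1)=0$ and
\begin{equation}\label{eq:h}
h(y)=\sum_{j=0}^y\kappa^jq^{y-j}=\kappa h(y-1)+q^y=qh(y-1)+\kappa^y .
\end{equation}

\begin{proposition}\label{prop:bound}
Suppose that $\sigma$ is starved and that $0<\kappa\le J/\mu$. Put
\begin{equation}\label{eq:gamma}
\gamma=\eps(1-q)+\frac1M+(J-\mu\kappa)\Bigl(\frac1{\max(\kappa,q)}-1\Bigr).
\end{equation}
There are constants $s,C$ and decreasing events $E_t$, $t\ge s$, each determined by the history up to time $t$, such that
\begin{equation}\label{eq:bound}
\PP\bigl(E_t,\ w(t)\in F,\ y(t)=y\bigr)\le Ce^{\gamma t}\,U(F)\,h(y)
\end{equation}
for all $y$ and all measurable $F$. They can be chosen so that $\PP(\bigcap_tE_t)$ is as close to $1$ as we wish.
\end{proposition}

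\begin{proof}
Kill the process when a customer of priority at most $\sigma$ is served, and also at rate $\mu$ when the queue is empty. We apply the master operator of the killed process to $U(w)h(y)$ and divide by $U(w)h(y)$. Write $H=h(y-1)/h(y)$. By \eqref{eq:h}, $H\le1/\max(\kappa,q)$, and in particular $qH\le1$.

We first treat arrivals, exchanges and passing. Suppose that $w_1>\sigma$. A passing that leads to $(w,y)$ starts from $(w_n\ldots w_2vw_1,y-1)$ with $v>\theta$, and the inserted letter has weight $\psi_\sigma(v)$. By Lemma~\ref{lem:super}, the total contribution is at most $1/M$ plus
\begin{equation}\label{eq:front}
w_1-\sigma-\La(\sigma)+H\int_{(\theta,\infty)}(v-w_1)\psi_\sigma(v)\,\la(\dd v).
\end{equation}
If $w_1=r<\sigma$, the corresponding expression is
\[
-\La(r)+H\int_{(\theta,\infty)}\Pi_r\,\dd\la .
\]
With $r=-\infty$ this also covers $w=\emptyset$. By \eqref{eq:key} with $m=\sigma$, and because $qH\le1$, it is at most the value of \eqref{eq:front} at $w_1=\sigma$. Again because $qH\le1$, the expression \eqref{eq:front} is nondecreasing in $w_1$. Putting $w_1=\theta$ and using \eqref{eq:J}, we find that in all cases the contribution is at most
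\begin{equation}\label{eq:part1}
\frac1M+\eps-\La(\sigma)+HJ\le\frac1M+\eps(1-q)+J(H-1).
\end{equation}

A service leads to $(w,y)$ from $(w,y+1)$. It also does so from any state with an empty jam whose word is $w$ followed by $y$ high letters and one letter in $(\sigma,\theta]$. These extra letters exceed $\sigma$, so they do not alter the walls or weights within $w$, and they integrate to $q^yq_0$. Service therefore contributes
\begin{equation}\label{eq:part2}
\mu\,\frac{h(y+1)+q_0q^y-h(y)}{h(y)}\le\mu\,\frac{\kappa h(y)+q^y-h(y)}{h(y)}=\mu\kappa(1-H).
\end{equation}
The sum of \eqref{eq:part1} and \eqref{eq:part2} is at most $\gamma$.

Since $\sigma$ is starved and the queue length tends to infinity, the probability of a killing event after time $s$ tends to $0$ as $s\to\infty$. The state at time $s$ has a density, by the proof of Lemma~\ref{lem:few}. Let $E_s$ be the event that this density is at most $C'Uh$ at the state occupied. Its probability tends to $1$ as $C'\to\infty$. Let $E_t$ be the event that $E_s$ holds and that no killing event occurs in $(s,t]$. Lemma~\ref{lem:compare}(a) gives \eqref{eq:bound}.
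\end{proof}

\subsection{Starvation}

\begin{proposition}\label{prop:starve}
Every level below $v_*$ is starved.
\end{proposition}

\begin{proof}
Fix $\theta_1<v_*$ that is not an atom, so that $\La(\theta_1)>\mu$. Let $\sigma<\theta\le\theta_1$ be as in Section~\ref{sec:frame}, with $\sigma$ starved. By \eqref{eq:J}, $J\ge\La(\theta_1)-\eps$. For small $\eps$ we can take $\kappa=\sqrt{J/\mu}>1$, and then
\[
\gamma\le\eps+\frac1M-\bigl(\sqrt J-\sqrt\mu\bigr)^2 .
\]
This is negative for large $M$ and $\eps\le\eps_0$, where $\eps_0>0$ depends only on $\La(\theta_1)$ and $\mu$.

A low customer can be served only when $y=0$. The expected number of such services after time $s$, while $E_t$ holds, is at most $\mu\int_s^\infty\PP(E_t,\,y(t)=0)\,\dd t$. By \eqref{eq:bound} and Lemma~\ref{lem:few}(a,b), the integrand decays exponentially. Since $\PP(\bigcap_tE_t)$ is arbitrarily close to $1$, the level $\theta$ is starved.

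Any level below the support of $\la$ is starved. From there we reach $\theta_1$ in finitely many steps of size at most $\eps_0$, avoiding atoms. Finally, $\theta_1$ can be taken arbitrarily close to $v_*$.
\end{proof}

\subsection{The current past a starved level}

\begin{proposition}\label{prop:current}
Let $\theta<v_*$ not be an atom, and suppose that $\la((-\infty,\theta))>0$. Put $b=\sup(\supp\la\cap(-\infty,\theta))$. For every Borel set $B$, almost surely, the number of customers with priority in $B$ whose place at time $t$ is before that of the first waiting low customer is $t\la_b(B)+o(t)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:starve}, low customers eventually cease to be served. After that time, the number in question changes only when a customer passes into the jam. So it suffices to count passings.

As long as no low customer is served, $w$ evolves by arrivals, exchanges and passings alone, and these do not depend on $y$. Give a passing of priority $v$ the weight $e^{g(v)}$, with $g$ bounded, and use \eqref{eq:U} with $\sigma=\theta$. By Lemma~\ref{lem:super}, the weighted master operator maps $U$ to at most $(Q_g(w_1)+1/M)U$, where
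\[
Q_g(r)=\int_{(\theta,\infty)}e^{g}\,\Pi_r\,\dd\la-\La(r)
\]
and $w_1=-\infty$ for the empty word. Let $S_t$ be the sum of $g$ over the passings in $(s,t]$. Define $E_t$ as in Proposition~\ref{prop:bound}, now using the density of $w$ and killing at the service of a low customer. Lemmas~\ref{lem:compare} and~\ref{lem:few}(b) give
\[
\EE\Bigl[\exp\Bigl(S_t-\int_s^tQ_g(w_1(u))\,\dd u\Bigr);\ E_t,\ w(t)\in G_t\Bigr]\le e^{t/M+o(t)} .
\]

Eventually $w$ is nonempty, and $w_1$ changes only when it is overtaken by a low customer of higher priority. So $w_1(t)$ increases to a limit $r\le b$. The function $Q_g$ is continuous on $(-\infty,\theta]$, and $M$ is arbitrary. Markov's inequality, Lemma~\ref{lem:few}(a) and the Borel--Cantelli lemma now give, almost surely along integer times,
\begin{equation}\label{eq:limsup}
\limsup S_t/t\le Q_g(r).
\end{equation}
For $g=0$ this says that $0\le-\la_r((r,\theta])$. As $\Pi_r>0$, we get $\la((r,\theta])=0$, and hence $r=b$. The right side of \eqref{eq:limsup} is therefore $\int(e^g-1)\,\dd\la_b$.

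Take $g=\pm\delta\mathbf 1_B$ and let $\delta\downarrow0$ along a sequence. The number of passings with priority in $B$ is then $t\la_b(B)+o(t)$ at integer times, and by monotonicity at all times.
\end{proof}

\subsection{Density profile and service rates}

We now prove parts (ii) and (iii) of Theorem~\ref{thm:main}. The total number served is $\mu t+o(t)$. By \eqref{eq:lip} it is therefore enough to prove (iii) for $\mu<x<|\la|$, and then let $x\downarrow\mu$. We may also restrict to integer times. Indeed, the set of customers in the first $\lfloor xn\rfloor$ places changes only through exchanges across one bond, and these occur at rate at most $R$.

Suppose first that $x=\La(u)$ for some $u\in\supp\la$. Then $u<v_*$. Apply Proposition~\ref{prop:current} with $\theta$ slightly larger than $u$, so that $u\le b\le\theta$. It shows that the first $\La(b)t+o(t)$ places hold $t\la_b(B)+o(t)$ customers with priority in $B$. Since $0\le x-\La(b)\le\theta-u$, letting $\theta\downarrow u$ proves (iii).

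Otherwise $\La(b')<x<\La(b)$ for some gap $(b,b')$ of the support, where $b'$ is finite and $b=-\infty$ is allowed. On the gap $\Phi$ is real and increasing. So there is $z\in[b,b')$ with $\xi=0$ on $(b,z)$ and $\xi=1$ on $(z,b')$. For $z<\sigma<b'$, the measure $\alpha=\psi_\sigma\la$ on $(\sigma,\infty)$ does not depend on $\sigma$, by \eqref{eq:defs}. It has mass $1$ by \eqref{eq:mass}. As $\la_\sigma(\dd v)=(v-\sigma)\alpha(\dd v)$, we have
\begin{equation}\label{eq:linear}
\la^{[x]}=\la_b-(\La(b)-x)\,\alpha .
\end{equation}

Let $Y_t$ be the place of the first waiting customer of priority at most $b$. If $b=-\infty$, let it be the first unoccupied place. Then $Y_t=\La(b)t+o(t)$, and the places before $Y_t$ hold $t\la_b(B)+o(t)$ customers with priority in $B$. This follows from Proposition~\ref{prop:current} with $\theta$ just above $b$, or from the law of large numbers for arrivals. By \eqref{eq:linear}, it remains to show that the frequency of $B$ between places $xt$ and $Y_t$ tends to $\alpha(B)$.

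If $\La(b')=0$, then $\alpha=\delta_{b'}$ and all these customers have priority $b'$. Assume therefore that $\La(b')>0$. Choose $z<\sigma<b'<\theta$, with $\theta$ not an atom and $\eps=\theta-\sigma$ small. The level $\sigma$ is starved, since $b<v_*$ and there are no priorities in $(b,\sigma]$. We have $q<1$ because $b'\in\supp\la$, and $|J-\La(b')|\le\eps$ by \eqref{eq:J}. Apply Proposition~\ref{prop:bound} with
\[
\kappa=\min\bigl(J/\mu,\,1-\sqrt\eps\bigr),\qquad \eta=1-\max(\kappa,q)>0,\qquad \frac1M\le\eta\sqrt\eps .
\]
Either $\eta=1-q$ or $\eta\ge\sqrt\eps$, so $\eps(1-q)\le\eta\sqrt\eps$. The last term of \eqref{eq:gamma} vanishes unless $\kappa=1-\sqrt\eps$, and in that case $\eta\le\sqrt\eps$. Consequently
\begin{equation}\label{eq:gapgamma}
\gamma\le\eta\bigl[(\La(b')-\mu)_++C_1\sqrt\eps\,\bigr]\qquad\text{and}\qquad\gamma\le C_1\sqrt\eps,
\end{equation}
with $C_1$ independent of the choice of $\sigma$ and $\theta$.

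Fix $\beta$ with $(\La(b')-\mu)_+<\beta<x-\mu$. For small $\eps$, the first bound in \eqref{eq:gapgamma} gives $\gamma<\eta\beta$. Since $h(y)\le(y+1)e^{-\eta y}$, it follows from \eqref{eq:bound} and Lemma~\ref{lem:few}(a,b) that $\PP(E_t,\,y(t)\ge\beta t)$ decays exponentially. So, almost surely, the jam ends before place $xt$ at all large integer times. The customers between places $xt$ and $Y_t$ then form a run of $w(t)$ ahead of every wall. Its length is at least $\ell t$, where $\ell=(\La(b)-x)/2$.

Given $\delta>0$, take $\eps$ so small that also $\gamma<\delta^2\ell$. The sum $\sum_yh(y)$ is finite. By \eqref{eq:bound}, Lemma~\ref{lem:few}(a,c) and the Borel--Cantelli lemma, the frequency of $B$ in this run is eventually within $\delta$ of $\alpha(B)$. This proves (ii) and (iii).

\subsection{Waiting times}

Write $\nu=\la^{[\mu]}$. By the Glivenko--Cantelli argument, $D_t(I)/t\to\nu(I)$ almost surely, uniformly over intervals $I$. The same holds for the arrivals, with limit $\la(I)$.

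Let $I_+=[V_n,V_n+\delta]$ and $I_-=[V_n-\delta,V_n]$. Customer $n$ never overtakes an earlier arrival with priority in $I_+$, and is never overtaken by a later arrival with priority in $I_-$. Counting arrivals and departures in these intervals gives
\begin{equation}\label{eq:sandwich}
\frac{\nu(I_-)-o(1)}{\la(I_-)}\le\frac{\tin_n}{\tout_n}\le\frac{\nu(I_+)+o(1)}{\la(I_+)},
\end{equation}
where $o(1)$ tends to zero almost surely as $n\to\infty$. This includes the case $\tout_n=\infty$, because then $D_t(I_-)$ stays bounded and so $\nu(I_-)=0$.

For $\la$-almost every $v$, both $\la([v-\delta,v])$ and $\la([v,v+\delta])$ are positive for all $\delta>0$. If such a $v$ exceeds $v_*$, then $\nu([v-\delta,v])>0$, so a customer of priority $v$ is served. With Proposition~\ref{prop:starve}, this proves (i).

The function $\Pi_*$ is continuous away from $v_*$, and $\nu$ has no atom at $v_*$. Hence $\nu(I_\pm)/\la(I_\pm)\to\Pi_*(V_n)$ almost surely as $\delta\downarrow0$. The law of $V_n$ does not depend on $n$. Letting $n\to\infty$ and then $\delta\downarrow0$ in \eqref{eq:sandwich} proves (iv), and completes the proof of Theorem~\ref{thm:main}. \qed

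\subsection{Phase diagrams}\label{sec:phases}

\paragraph{Finitely many classes.}
Let the priorities be $v_1<\dots<v_K$, with arrival rates $\la_i>0$. The equation $\Phi(z)=1$ has roots
\[
z_1<v_1<z_2<\dots<z_K<v_K ,
\]
which are the eigenvalues of the matrix with entries $v_i\delta_{ij}-\sqrt{\la_i\la_j}$. The function $\xi$ is the indicator of $\bigcup_i(z_i,v_i)$. Put
\[
\La_k=\sum_{i>k}(v_i-z_i),\qquad |\la|=\La_0>\La_1>\dots>\La_K=0 .
\]
By Theorem~\ref{thm:main}, class $k$ is starved when $\mu<\La_k$, and it has positive throughput exactly when $\mu>\La_k$. Under strict priorities the threshold would be $\sum_{i>k}\la_i$. Stochastic overtaking thus replaces each arrival rate $\la_i$ in the threshold by the eigenvalue shift $v_i-z_i$.

When $\La_k\le\mu<\La_{k-1}$, we have $v_*=v_k-(\mu-\La_k)$. The throughput of class $i\ge k$ is then $(v_i-v_*)\alpha^{(k)}_i$, where
\[
\alpha^{(k)}_i=\frac{\la_i}{v_i-z_k}\prod_{j<k}\frac{v_i-v_j}{v_i-z_j}.
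\]
The queue consists of $k$ macroscopic domains. The $l$th from the back occupies the places from $\max(\La_l,\mu)t$ to $\La_{l-1}t$, and in it class $i\ge l$ has density $\alpha^{(l)}_i$.

For two classes with priorities $0$ and $p$, write $z_2=p(1-a)$. Then $a$ is the smaller root of $pa^2-(p+|\la|)a+\la(\{p\})=0$, and $\La_1=pa$. For $pa<\mu<|\la|$ the high priority throughput is $pa(1-a)+\mu a$. These are the jamming threshold and the current found in \cite{dGF}, obtained here as almost sure statements about the queue started empty.

\paragraph{Uniform priorities.}
Let $\la(\dd v)=c\,\dd v$ on $[0,1]$. Then $\xi=1$ on $(-1/(e^{1/c}-1),0)$, and
\[
\xi(v)=\frac1\pi\arccot\left(\frac1{\pi c}+\frac1\pi\log\frac{v}{1-v}\right),\qquad0<v<1,
\]
with $\arccot$ taking values in $(0,\pi)$. Elsewhere $\xi=0$. An interval of priorities is starved exactly when
\[
\mu<c-\frac1{e^{1/c}-1}.
\]
In that case $0<v_*<1$ and $\xi$ is smooth near $v_*$, so \eqref{eq:defs} gives
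\[
\Pi_*(v)\sim\mathrm{const}\cdot(v-v_*)^{\xi(v_*)}\qquad\text{as }v\downarrow v_* .
\]
The throughput density vanishes at the critical priority with exponent $\xi(v_*)$, and the limiting ratio of departure time to arrival time diverges with the same exponent. This exponent takes every value in $(0,1)$ as $\mu$ varies.

\section{The bounded phase}

We now prove Theorem~\ref{thm:heavy}. Here $\rho=|\la|/\mu<1$, and the stationary distribution $\pi$ gives probability $1-\rho$ to the empty queue. A single wall is enough.

\subsection{Domain wall ansatz}

Use the pair $(w,y)$ of Section~\ref{sec:frame} with $\theta=v_1$, so that the low customers are those of class $1$. Let $\sigma<v_1$ solve $\Phi(\sigma)=\rho$, and put
\[
d=v_1-\sigma,\qquad q_0=\frac{\la_1}{d},\qquad q=\rho-q_0,\qquad J=\sum_i\la_i\frac{v_i-v_1}{v_i-\sigma}=|\la|-d\rho .
\]
Take $U(w)=\prod_i(w_i-\sigma)^{-1}$, and take $h$ as in \eqref{eq:h} with $\kappa=J/|\la|=1-d/\mu$. For two classes and $w\neq\emptyset$, the product $Uh$ has the form of the first bounded phase approximation in \cite{dGF}.

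For $w\ne\emptyset$ we have $w_1=v_1$. By \eqref{eq:telescope}, the master operator maps $Uh$ to $U$ times
\begin{equation}\label{eq:bounded}
(d-|\la|)h(y)+Jh(y-1)+\mu\bigl[h(y+1)+q_0q^y-h(y)\bigr].
\end{equation}
By \eqref{eq:h} this equals $(d+\mu\kappa-\mu)h(y)+(\mu\rho-|\la|)q^y$, which is zero.

For $w=\emptyset$ and $y\ge1$, the term $dh(y)$ is absent, and $J$ is replaced by $|\la|-\la_1=J+dq$. This changes \eqref{eq:bounded} by $d(qh(y-1)-h(y))\le0$. Lemma~\ref{lem:compare}(b) therefore gives $\pi\le(1-\rho)Uh$ for the law of $(w,y)$.

The total mass of $U$ on the allowed words is $1+q_0/(1-\rho)=(1-q)/(1-\rho)$, and $\sum_yh(y)=1/((1-\kappa)(1-q))$. If $\tilde\pi$ is the probability measure proportional to $Uh$, we conclude that
\begin{equation}\label{eq:dominate}
\pi\le\frac\mu d\,\tilde\pi .
\end{equation}

\subsection{Waiting times}

As $\rho\uparrow1$ we have $\sigma=z_1+O(1-\rho)$. So the constant $\mu/d$ stays bounded, and $\kappa$ and $q$ stay bounded away from $1$. Under $\tilde\pi$ the jam has bounded mean length, and the mean length of $w$ is at most $1/(1-\rho)$. Given its length, the letters of $w$ other than $w_1$ are independent, and each is of class $i$ with probability $\alpha_i=\la_i/(\rho(v_i-\sigma))$.

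Let $n$ be the total queue length and $n_i$ the number of class $i$ customers. The jam and $w_1$ contribute at most $y+1$ to $|n_i-\alpha_in|$. For the remaining letters we use \eqref{eq:dominate} and the binomial variance. This gives
\[
\EE_\pi|n_i-\alpha_in|=O\bigl((1-\rho)^{-1/2}\bigr).
\]
Since $\EE_\pi n=\rho/(1-\rho)$, Little's law yields
\[
\overline W_i=\frac{\EE_\pi n_i}{\la_i}=\frac1{(1-\rho)(v_i-\sigma)}+O\bigl((1-\rho)^{-1/2}\bigr).
\]
Replacing $\sigma$ by $z_1$ changes this by $O(1)$, and Theorem~\ref{thm:heavy} follows. \qed

In heavy traffic, Kleinrock's formula \cite{Kleinrock} makes the mean waiting times of the APQ inversely proportional to the accumulation rates. To leading order, the PEP therefore has the mean waiting times of an APQ with accumulation rates $v_i-z_1$.

\section{Conclusion}

We have found the macroscopic behaviour of the overloaded PEP for every bounded distribution of priorities. The throughputs, the density profile, the leading order of the departure times and the starvation threshold all come from cutting the spectral shift function of the arrival measure. The jamming transition of de Gier and Finn is the first of a cascade, with one transition for each class below the top.

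Two features of the model drive the proof. Overtaking rates that are differences of priorities make the bulk terms telescope within each domain. Across a wall, the bound $\xi\le1$ gives the inequality \eqref{eq:key}, which lets the telescoping continue however many walls there are.

Several questions remain. A class lying exactly at $v_*$ has zero throughput, but we have not decided whether all its members are served. Our estimates for the unbounded phase are on the exponential scale and do not identify fluctuations. Finally, the heavy traffic argument uses the atom at the lowest priority, and does not cover continuous distributions.

\begin{thebibliography}{99}
\bibitem{dGF} J. de Gier and C. Finn, Exclusion in a priority queue, \emph{J. Stat. Mech.} (2014) P07014; arXiv:1403.5322.
\bibitem{Kleinrock} L. Kleinrock, A delay dependent queue discipline, \emph{Naval Res. Logist. Quart.} \textbf{11} (1964) 329--341.
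\bibitem{STZ} D. A. Stanford, P. Taylor and I. Ziedins, Waiting time distributions in the accumulating priority queue, \emph{Queueing Syst.} \textbf{77} (2014) 297--330.
\bibitem{Cobham} A. Cobham, Priority assignment in waiting line problems, \emph{Oper. Res.} \textbf{2} (1954) 70--76.
\bibitem{OSZ} B. Oz, S. Shneer and I. Ziedins, Static vs accumulating priorities in healthcare queues under heavy loads, arXiv:2003.14087.
\bibitem{Karimipour} V. Karimipour, Multispecies asymmetric simple exclusion process and its relation to traffic flow, \emph{Phys. Rev. E} \textbf{59} (1999) 205--212.
\bibitem{CZ} L. Cantini and A. Zahra, Hydrodynamic behavior of the two-TASEP, \emph{J. Phys. A} \textbf{55} (2022) 305201.
\bibitem{CdGHSU} Z. Chen, J. de Gier, I. Hiki, T. Sasamoto and M. Usui, Limiting current distribution for a two species asymmetric exclusion process, \emph{Commun. Math. Phys.} \textbf{395} (2022) 59--142; arXiv:2104.00026.
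\bibitem{Krein} M. G. Krein, On the trace formula in perturbation theory, \emph{Mat. Sbornik} \textbf{33} (1953) 597--626.
\bibitem{AD} N. Aronszajn and W. F. Donoghue, On exponential representations of analytic functions in the upper half-plane with positive imaginary part, \emph{J. Analyse Math.} \textbf{5} (1956/57) 321--388.
\bibitem{Kerov} S. Kerov, Interlacing measures, \emph{Amer. Math. Soc. Transl. Ser. 2} \textbf{181} (1998) 35--83.
\bibitem{KSKS} A. B. Kolomeisky, G. M. Sch\"utz, E. B. Kolomeisky and J. P. Straley, Phase diagram of one-dimensional driven lattice gases with open boundaries, \emph{J. Phys. A} \textbf{31} (1998) 6911--6919.
\bibitem{BS} V. Belitsky and G. M. Sch\"utz, Diffusion and scattering of shocks in the partially asymmetric simple exclusion process, \emph{Electron. J. Probab.} \textbf{7} (2002), paper 11.
\bibitem{CHA} J. Cividini, H. J. Hilhorst and C. Appert-Rolland, Exact domain wall theory for deterministic TASEP with parallel update, \emph{J. Phys. A} \textbf{47} (2014) 222001.
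\bibitem{Yau} H.-T. Yau, Relative entropy and hydrodynamics of Ginzburg--Landau models, \emph{Lett. Math. Phys.} \textbf{22} (1991) 63--80.
\end{thebibliography}

\end{document}
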